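# Closed-form solutions of discrete-time growth models with Inada conditions, and an application to dynamic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which one-sector growth models have an optimal policy in closed form, in the wide sense that the policy satisfies an algebraic differential equation. We assume the Inada conditions, concavity, and that marginal utility and production have convergent expansions in rational powers at zero. For deterministic models with real-analytic data we prove a dichotomy. Either utility is logarithmic and production is Cobb–Douglas, or the policy satisfies no such equation for all but countably many discount factors in $(0,1)$. Exceptional discount factors do occur. For small discount factors we obtain the analogous result with shocks. These may be Markov if relative risk aversion at zero exceeds one, independent if it equals one, and independent and multiplicative if it is below one. For small discount factors and risk aversion at least one, we also treat the limit of the finite-horizon symmetric Markov equilibria of the common-resource game.

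## 1. Introduction

This paper concerns the growth models that can be solved explicitly. Our purpose is to find all of them in a class of utility and production functions that satisfy the Inada conditions and have no prescribed parametric form.

Domínguez Corella and Hernández-Lerma [6] judge a maximum principle by the examples it solves. Their only example with a nonlinear technology is the model of Brock and Mirman [2], with logarithmic utility and Cobb–Douglas production, which they solve by guessing the policy. We show that, in the deterministic models of our class, no other choice of data has a closed-form policy for all discount factors.

Earlier work has mainly produced examples. Mirman and Zilcha [10] solve logarithmic models with shocks, and Levhari and Mirman [8] solve the corresponding game. The solvable family of Benhabib and Rustichini [1] violates the Inada conditions. For continuous time see [9, 16], the inverse method of Chang [4], and the conditions for explicit dynamics of Xie [17]. In continuous time the policy solves a differential equation by construction; in discrete time it solves a functional equation involving its composition with itself.

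On the negative side, Ritt [13] classified the Poincaré functions of rational maps that satisfy algebraic differential equations; see also [5]. Casale and Roques [3] give obstructions to the integrability of rational symplectic maps. These results require algebraic data, which we do not assume. Moreover, with shocks or Markov strategies the Euler equation no longer defines a map of the plane.

Our approach is to expand the policy as the discount factor $\beta$ tends to zero. The $n$-th future period contributes a power of the stock whose exponent involves $\theta^n$, for a certain $\theta\in(0,1)$. A two-variable form of Ostrowski's theorem on Dirichlet series [12] (see also [7]) shows that a solution of an algebraic differential equation cannot contain all these powers. The main step is to prove that the data cannot make them cancel, except in the logarithmic model.

Section 2 introduces the model and proves the classification for small discount factors, with shocks (Theorem 8). Section 3 extends it to all discount factors in the deterministic case (Theorem 12). Section 4 deals with dynamic games (Theorem 15).

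## 2. Closed-Form Solutions

### 2.1. The Growth Model

Let $\{z_t\}$ be a Markov chain on a measurable space $Z$. We write $E_z$ for the expectation over the next shock $z'$, given the present shock $z$. At time $t$ the controller observes $z_t$ and a stock $x_t>0$, saves $k_t\in(0,x_t)$, and consumes $c_t=x_t-k_t$. The problem is to maximize

$$\limsup_{T\to\infty}E\sum_{t=0}^T\beta^tU(c_t)\qquad\text{subject to}\qquad x_{t+1}=f(k_t,z_{t+1}),\tag{1}$$

where $0<\beta<1$. Nonstationary deterministic problems are included by taking $z_t=t$. The following assumption holds throughout.

**Assumption 1.**

(a) $U$ is $C^1$, increasing and strictly concave. The function $f$ is measurable, and each $f(\cdot,z)$ is positive, $C^1$, increasing and concave.

(b) There are $\gamma>0$, $\alpha\in(0,1)$ and $\omega_1,\dots,\omega_\ell>0$ such that, for $c$ and $k$ in a fixed interval with left endpoint $0$,
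$$U'(c)=c^{-\gamma}\Phi(c),\qquad f(k,z)=A(z)\,k^\alpha\,\Psi(k^\alpha,z).$$
Here $\log A$ is bounded, and $\Phi(y)$ and $\Psi(y,z)$ are real power series in $y^{\omega_1},\dots,y^{\omega_\ell}$ with constant term $1$. These power series converge and are bounded, uniformly in $z$, on a polydisc.

Consider a model without shocks in which $U'$ and $f$ have convergent expansions in rational powers (Puiseux series) at zero, as all algebraic functions do. Up to a constant factor in $U$, part (b) is then exactly the set of Inada conditions $U'(0+)=\infty$, $f(0+)=0$, $f'(0+)=\infty$.

**Definition 2.** An analytic function $u$ on an interval is *differentially algebraic* (DA) if $P(x,u,u',\dots,u^{(n)})=0$ for some nonzero polynomial $P$.

Elementary, hypergeometric, Bessel and elliptic functions are DA. The class is closed under arithmetic operations, composition, inversion, differentiation and antidifferentiation [11, 12, 15]. It does not contain the gamma function, and it is not closed under integration over a parameter.

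A DA function and its derivatives lie in a finitely generated extension of $\mathbb Q$. Hence $P$ can be taken independent of $x$ and with integer coefficients, an observation that goes back to Ritt and Gourin [14].

The first-order conditions for (1) reduce to the Euler equation

$$U'(c_t)=\beta E_t\big[f_k(k_t,z_{t+1})\,U'(c_{t+1})\big].\tag{2}$$

We recall the standard sufficiency argument.

**Lemma 3.** *If a plan satisfies (2), and its savings and consumptions stay in a compact subset of $(0,\infty)$, then it is the unique optimal plan.*

*Proof.* Mark this plan with hats, and take another plan with the same initial state. The tangent inequalities for $U$ and $f$, together with (2), give
$$E\sum_{t=0}^T\beta^t\big(U(c_t)-U(\hat c_t)\big)\le\beta^TE\big[U'(\hat c_T)(\hat k_T-k_T)\big]\le \text{const}\cdot\beta^T .$$
If the plans differ with positive probability, strict concavity improves the first inequality by a fixed positive amount for all large $T$. ∎

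### 2.2. Necessary and Sufficient Conditions

We look for a policy $k=S(x,z)$, and we put $C=x-S$. To cover Section 4 as well, we study the equation

$$U'(C(x,z))=\frac\beta N\,E_z\Big[f_k(S(x,z),z')\,U'(C(x',z'))\,\big(1+(N-1)S_x(x',z')\big)\Big],\tag{3}$$

where $x'=f(S(x,z),z')$ and $N$ is a positive integer. For $N=1$ this is (2). Define

$$b=\frac1{1-\alpha+\alpha\gamma},\quad \theta=\alpha\gamma b,\quad d=\gamma b-1,\quad \kappa=\frac{\alpha}{1-\alpha},\quad m(z)=\frac\alpha N E_z\big[A(z')^{1-\gamma}\big].$$

Then $0<\theta<1$, the number $d$ has the sign of $\gamma-1$, and

$$b+\kappa d=1,\qquad \alpha b+\kappa\theta=\kappa .\tag{4}$$

We take as unknown the function $h$ defined by
$$S=\sigma x,\qquad \sigma=se^h,\qquad s=(m\beta)^bx^d .$$
Let $\partial=x\,\partial/\partial x$ and $\tilde E_z[\,\cdot\,]=E_z[A^{1-\gamma}\,\cdot\,]/E_z[A^{1-\gamma}]$. Substituting Assumption 1(b) into (3) gives the system

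$$p=-\gamma\log(1-\sigma)+\log\Phi((1-\sigma)x),\tag{5}$$

$$\hat p=p+\log\big(1+(N-1)(\sigma+\partial\sigma)\big),\tag{6}$$

$$e^{q(y,z)}=\tilde E_z\big[\Psi^{-\gamma}(\Psi+y\Psi_y)\,e^{\hat p(Ay\Psi,\,z')}\big],\tag{7}$$

$$h=b\,\big(q(S^\alpha,z)-p\big),\qquad S^\alpha=(m\beta)^{\alpha b}x^\theta e^{\alpha h}.\tag{8}$$

In (7), $A=A(z')$ and $\Psi=\Psi(y,z')$. Equations (5)–(7) define $p,\hat p,q$ in terms of $h$, so (8) is a fixed-point equation $h=\mathcal F(h)$.

By a *series* we mean a formal sum of terms $c(z)\beta^ax^w$, with real $a$ and $w$. We call $w$ the *exponent* of the term and $\nu=a+\kappa w$ its *degree*. Only finitely many terms may have degree below any given bound. In the variable $\tau$ defined by $x=\beta^\kappa e^\tau$, a term reads $c(z)\beta^\nu e^{w\tau}$, and $\partial=\partial/\partial\tau$. The same conventions apply to series in $y$.

The next three lemmas are proved in Sections 2.4–2.6.

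**Lemma 4.** *There are $R,\beta_0>0$ such that, for $0<\beta<\beta_0$, equation (3) has a solution on $I_\beta=(\beta^\kappa e^{-R},\beta^\kappa e^{R})$ with the following properties.*

*(a) It maps $I_\beta$ into a compact subinterval under every shock. For $N=1$ it is the optimal policy on $I_\beta$.*

*(b) For each $z$, the function $h$ is analytic in $(\tau,\beta)\in(-R,R)\times(0,\beta_0)$.*

*(c) As $\beta\to0$, the function $h$ has an asymptotic series, which can be differentiated term by term in $\tau$. Its terms have positive degree, and it is the formal limit of the iterates $\mathcal F^n(0)$.*

We denote the series in (c) by $h$ as well.

**Lemma 5.** *Let $h$ be a series with real constant coefficients and nonnegative degrees. Suppose that $P(h,\partial h,\dots,\partial^nh)=0$ for a nonzero real polynomial $P$. Then:*

*(a) the exponents of $h$ generate a finitely generated group;*

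*(b) $h$ has no sequence of terms of degrees $O(j)$ whose exponents satisfy $w_{j+1}-w_j=w\theta^j$ for all $j\geq1$, with $w\ne0$ and $0<\theta<1$.*

We call the model *logarithmic* if, for all small $c,k$ and all $z$,
$$U'(c)=\frac1c,\qquad E_z\Big[\frac{k f_k(k,z')}{f(k,z')}\Big]=\alpha .$$
Without shocks, the second condition says that $f(k)=Ak^\alpha$.

**Assumption 6.** One of the following holds:

(a) $\gamma>1$;

(b) $\gamma=1$, and the shocks are i.i.d.;

(c) $\gamma=1$, $\Phi=1$, and $\Psi(y,z)=1+v(z)y^\omega+\text{higher powers}$, for some $\omega>0$ and an everywhere positive function $v$;

(d) $\gamma<1$, the shocks are i.i.d., $\Psi$ does not depend on $z$, and $\theta$ is not an algebraic integer.

The last condition in (d) is automatic when $\alpha$ and $\gamma$ are rational. We do not know whether it can be removed.

**Lemma 7.** *Suppose that the model is not logarithmic.*

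*(i) Under Assumption 6(a), (b) or (c), for every $N$ and $z$, the series $h(\cdot,z)$ has a sequence of terms of the kind excluded by Lemma 5(b).*

*(ii) Under Assumption 6(d), with $N=1$, the group generated by the exponents of $h$ is not finitely generated.*

We come to the first main result.

**Theorem 8.** *Let Assumptions 1 and 6 hold. Let $S$ be the optimal policy of (1), take $\beta_0$ and $I_\beta$ from Lemma 4, and fix $z\in Z$. The following are equivalent:*

*(i) $S(\cdot,z)$ is DA on $I_\beta$ for uncountably many $\beta\in(0,\beta_0)$;*

*(ii) the model is logarithmic;*

*(iii) $S(x,z)=\alpha\beta x$ on $I_\beta$ for every $\beta\in(0,\beta_0)$.*

*Proof.* In a logarithmic model, $S=\alpha\beta x$ solves (2) and keeps the stock in a compact subset of $I_\beta$. So (ii) implies (iii) by Lemma 3. Clearly (iii) implies (i).

Assume (i). For each of these $\beta$, the function
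$$h(\tau,z)=\log S(\beta^\kappa e^\tau,z)-(1+d)\tau-\text{const}$$
is DA in $\tau$. There are only countably many integer polynomials. Hence one nonzero $P$ satisfies $P(h,\partial h,\dots,\partial^nh)=0$ for uncountably many $\beta$.

By Lemma 4(b), this identity holds for all $\beta\in(0,\beta_0)$. By Lemma 4(c), it holds for the series $h(\cdot,z)$. Lemmas 5 and 7 now force the model to be logarithmic. ∎

### 2.3. An Example

**Example 9 (Stochastic growth with depreciation).** Let
$$U'(c)=c^{-\gamma},\qquad f(k,z)=A(z)k^\alpha+(1-\delta)k,$$
with $\gamma\ge1$ and $0\le\delta\le1$. Productivity may follow any Markov chain for which $\log A$ is bounded. Here $\Psi(y,z)=1+(1-\delta)A(z)^{-1}y^{(1-\alpha)/\alpha}$.

Unless $\gamma=\delta=1$, the model is not logarithmic and Assumption 6(a) or (c) holds. Thus, for each $z$, the policy is DA on $I_\beta$ for at most countably many small $\beta$. In particular, no formula that is DA in the stock gives the policy for all discount factors.

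### 2.4. Proof of Lemma 4

Put $\epsilon_0=\beta$ and $\epsilon_i=\beta^{\kappa\omega_i}$ for $1\le i\le\ell$. By (4),
$$s=\epsilon_0m^be^{d\tau},\qquad x^{\omega_i}=\epsilon_ie^{\omega_i\tau},\qquad (S^\alpha)^{\omega_i}=\epsilon_i\,m^{\alpha b\omega_i}e^{\omega_i(\theta\tau+\alpha h)} .$$
The next stock is $\beta^\kappa e^{\tau'}$, where

$$\tau'=\theta\tau+\log\big(A(z')m(z)^{\alpha b}\big)+\alpha h+\log\Psi .\tag{9}$$

So $\mathcal F$ depends on $\beta$ only through $\epsilon=(\epsilon_0,\dots,\epsilon_\ell)$. We now treat these as independent complex parameters.

Choose $R$ with $\theta R+\sup_{z,z'}|\log(A(z')m(z)^{\alpha b})|<R-2$. Consider the Banach space of bounded functions $h(\tau,z)$ that are holomorphic in $|\tau|<R$ and measurable in $z$. If $\|h\|<1$ and $\epsilon$ is small, then $|\tau'|<R-1$, so Cauchy's estimate bounds $\partial h$ at $\tau'$. Hence $\mathcal F$ is a bounded holomorphic function of $(h,\epsilon)$ with values in this space.

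Since $\mathcal F$ vanishes at $\epsilon=0$, we have $\|\mathcal F\|=O(|\epsilon|)$. By Cauchy's estimate, on the ball $\|h\|\le\frac12$ it is a contraction with constant $O(|\epsilon|)$. Its unique fixed point there is holomorphic in $\epsilon$, is real for real arguments, and differs from $\mathcal F^n(0)$ by $O(|\epsilon|^{n+1})$.

Each Taylor coefficient of the fixed point, as a function of $\epsilon$, is obtained from exponentials and from the coefficients of lower order. The operations involved are sums, products, $\partial$, multiplication by bounded functions of $(z,z')$, expectation, and the substitution $\tau\mapsto\theta\tau+\log(Am^{\alpha b})$. By induction, each coefficient is a finite sum of functions $c(z)e^{w\tau}$.

Returning to the original values of $\epsilon$ gives (b) and (c). Part (a) follows from $|\tau'|<R-1$ and Lemma 3. ∎

### 2.5. Proof of Lemma 5

Let $\mathcal E$ be the ring of finite real linear combinations of the functions $e^{w\tau}$, $w\in\mathbb R$. A nonzero linear differential operator with coefficients in $\mathcal E$ has a finite-dimensional kernel in $\mathcal E$. Hence only finitely many exponents occur in that kernel.

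Choose $P(Y_0,\dots,Y_n)$ of least total degree. Then some $\partial P/\partial Y_i$ does not vanish at $h$. Therefore
$$\sum_i\frac{\partial P}{\partial Y_i}(h)\,\partial^i=\beta^\mu L+\text{terms of higher degree},$$
where $L\ne0$ has coefficients in $\mathcal E$.

Fix $M>\mu$. Write $h=h^*+\beta^Mg$, where $h^*$ consists of the terms of degree at most $M$, and $g=\sum_{\nu>0}\beta^\nu g_\nu$ with $g_\nu\in\mathcal E$. Expanding $P$ at $h^*$ and dividing by $\beta^{M+\mu}$, we obtain

$$Lg=F(g).\tag{10}$$

Here $F$ is a polynomial in $g,\dots,\partial^ng$ whose coefficients are finite sums of terms of positive degree. For the linear part this follows from the choice of $L$, and for the nonlinear part from $M>\mu$. The constant part then has positive degrees because every other part of (10) does.

Let $\delta>0$ be a lower bound for the degrees in $g$ and in the coefficients of $F$. The coefficient of $\beta^\nu$ in $F(g)$ involves only products of derivatives of the $g_{\nu'}$ whose indices add up to at most $\nu-\delta$.

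(a) Let $\Gamma$ be the group generated by the finitely many exponents that occur in $h^*$, $L$, $F$ and $\ker L$. Suppose that $g_{\nu'}$ has its exponents in $\Gamma$ for all $\nu'<\nu$. By (10), so does $Lg_\nu$. The part of $g_\nu$ with exponents outside $\Gamma$ therefore belongs to $\ker L$, and so it is zero. By induction, all exponents of $h$ lie in $\Gamma$.

(b) Let $\psi:\Gamma\to\mathbb R$ be a homomorphism. We first show that

$$\psi(w)\le\text{const}\cdot(1+\nu)\quad\text{for every term }\beta^\nu e^{w\tau}\text{ of }h.\tag{11}$$

For $u\in\mathcal E$ with exponents in $\Gamma$, let $[u]$ be the maximum of $\psi$ on these exponents. Let $u^{\rm top}$ be the part of $u$ on which the maximum is attained. Define $[L]$ and $L^{\rm top}$ in the same way.

If $L^{\rm top}u^{\rm top}\ne0$, then $[Lu]=[L]+[u]$. Otherwise $u^{\rm top}\in\ker L^{\rm top}$, and $[u]\le B_1$ for a fixed $B_1$.

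Let $B_2$ bound $\psi$ on the exponents in $F$, and choose $B\geq0$ with $B\delta\ge\max\{B_1,B_2-[L]\}$. If $[g_{\nu'}]\le B\nu'$ for all $\nu'<\nu$, then (10) gives
$$[g_\nu]\le\max\{B_1,\ B_2-[L]+B(\nu-\delta)\}\le B\nu .$$
This proves (11).

Now suppose that the sequence in (b) exists. Then $w\mathbb Z[\theta]\subset\Gamma$, so $\theta$ is an algebraic integer. Its norm is a nonzero integer and $0<\theta<1$, so it has a conjugate $\theta'$ with $|\theta'|>1$.

Since $\mathbb C$ is divisible, the homomorphism $w\theta^j\mapsto\theta'^j$ extends to a homomorphism $\chi:\Gamma\to\mathbb C$. Applying (11) to $\pm\operatorname{Re}\chi$ and $\pm\operatorname{Im}\chi$, we get
$$|\theta'|^j=|\chi(w_{j+1})-\chi(w_j)|=O(j),$$
a contradiction. ∎

### 2.6. Proof of Lemma 7

All calculations in this subsection are formal. By (4), the substitution $y=S^\alpha$ changes a term of degree $\nu$ and exponent $w$ into a term of degree $\nu$ and exponent $\theta w$. That term is multiplied by $e^{\alpha wh}$ and by a positive function of $z$. Its power of $\beta$ changes from $a$ to $\theta a+(1-\theta)\nu$.

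Iterating $\mathcal F$ from $0$, we conclude that

$$\text{all terms of }h,p,\hat p,q\text{ have }a\ge0,\text{ and all terms of }q(S^\alpha)\text{ have }a>0.\tag{12}$$

**The case $\gamma>1$.** Here $d>0$. Let $\Lambda$ be the function on $[0,\infty)$ that is linear between consecutive integers and satisfies
$$\Lambda(0)=0,\qquad\Lambda(n)=d(1+\theta+\dots+\theta^{n-1}).$$
It is concave, hence subadditive. Moreover $\Lambda(i)+\Lambda(j)>\Lambda(i+j)$ for positive integers $i,j$, and

$$\Lambda(\nu+1)=d+\theta\Lambda(\nu).\tag{13}$$

Say that a series is *of type $\Lambda$* if each of its terms has $\nu>0$ and either satisfies $w>\Lambda(\nu)$ or lies at a vertex $(\nu,w)=(n,\Lambda(n))$. Define type $\theta\Lambda$ in the same way.

A product of two such terms lies strictly above the graph. So these classes are closed under products, and products never contribute to a vertex. Every pure power $x^\omega$ with $\omega>0$ also lies strictly above the graph, because $\Lambda(\kappa\omega)\le\kappa d\omega<\omega$ by (4).

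Suppose that $h$ is of type $\theta\Lambda$. The term $s$ lies at $(1,d)$, so $\sigma=se^h$ is of type $\Lambda$ by (13). By (5)–(7), so are $p$, $\hat p$ and $q$. Then $q(S^\alpha)$ is of type $\theta\Lambda$, while $p$ lies strictly above the graph of $\theta\Lambda$. Thus $\mathcal F$ preserves type $\theta\Lambda$, and the solution $h$ has this type.

Let a subscript $n$ denote the coefficient at the $n$-th vertex. Only the linear parts of (5)–(8) contribute, so
$$\sigma_1=m^b,\qquad \sigma_{n+1}=m^bh_n,\qquad \hat p_n=\big(\gamma+(N-1)(1+\Lambda(n))\big)\sigma_n,$$
$$q_n=\tilde E_z\big[A^{\Lambda(n)}\hat p_n\big],\qquad h_n=b\,m^{\alpha b\Lambda(n)}q_n .$$
Hence $h_n(z)>0$ for all $n$ and $z$. These terms have degree $n$ and exponent $\theta\Lambda(n)$, and consecutive exponents differ by $d\theta^{n+1}$. This proves (i) under Assumption 6(a).

**The case $\gamma=1$.** Now $b=1$, $d=0$, $\theta=\alpha$, $m=\alpha/N$, and all exponents are nonnegative. Taking the parts of exponent zero in (5)–(8) shows that this part of $\sigma$ is
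$$\sigma_0=\frac{m\beta}{1-(N-1)m\beta}.$$

Let a superscript $+$ denote the part of a series with positive exponents, and put $\eta=1+y\Psi_y/\Psi$. The system becomes

$$\hat p^+=\log\Phi((1-\sigma)x)+\Big(\frac{\sigma_0}{1-\sigma_0}+\frac{(N-1)\sigma_0}{1+(N-1)\sigma_0}(1+\partial)\Big)h^++\beta\,\mathcal N,\tag{14}$$

$$e^{q^+}=E_z\eta+E_z\big[\eta\,\big(e^{\hat p^+(Ay\Psi,z')}-1\big)\big],\qquad h^+=q^+(S^\alpha)-p^+ .\tag{15}$$

Here $\mathcal N$ is a power series in $\beta$, $h^+$ and $\partial h^+$ that is at least quadratic in the last two. The series $p^+$ has the same form as (14), without the summand containing $N-1$.

Since the model is not logarithmic, $\Phi-1$ and $E_z\eta-1$ are not both identically zero. Let $\omega$ be the least exponent that occurs in either of them, and let $u$ and $v$ be their coefficients at this exponent.

*Step 1: $h^+$ has a term of exponent less than $\omega$.* Under Assumption 6(c), equations (14)–(15) show that the only term of least degree in $h^+$ is $v(z)(m\beta x)^{\alpha\omega}$, with $v>0$.

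Under Assumption 6(b), all coefficients are constants. Suppose that all exponents of $h^+$ are at least $\omega$. The same then holds for $p^+$, $\hat p^+$ and $q^+$. Let $H(\beta)$ and $\hat P(\beta)$ be the coefficients of $x^\omega$ in $h^+$ and $\hat p^+$.

The coefficient of $y^\omega$ in $q^+$ is $v+E[A^\omega]\hat P(\beta)$. It must vanish, since otherwise $h^+$ would have the exponent $\alpha\omega$. So $\hat P$ is constant.

On the other hand, (12) and (15) give $H=-u+\text{positive powers of }\beta$. Then (14) gives
$$\hat P=u-m\big(\omega+1+(N-1)(1+\omega)\big)u\,\beta+\text{higher powers of }\beta .$$
Hence $u=0$, then $\hat P=0$, and finally $v=0$. This contradicts the choice of $\omega$.

*Step 2: propagation.* Let $w(\nu)$ be the least exponent among the terms of $h^+$ of degree at most $\nu$. Let $c(z)\beta^ax^{w(\nu)}$ be the term of least degree with this exponent. By Step 1 we can choose $\nu$ such that $w=w(\nu)<\omega$ and $c$ is everywhere positive or everywhere negative.

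Discard all terms of degree greater than $\nu+1$. By (14), the exponents of $p^+$ and $\hat p^+$ are then at least $w$. The first term of exponent $w$ in $\hat p^+$ is
$$m\big(1+(N-1)(1+w)\big)\,c(z)\,\beta^{a+1}x^w .$$
By (15), the least exponent of $q^+$ is $w$, and its first coefficient is a positive multiple of $E_z[A^wc]$. The second equation in (15) then gives $w(\nu+1)=\alpha w$, with a first coefficient that again has a strict constant sign.

By induction, for every $z$ and $j$, the series $h(\cdot,z)$ has a term of degree at most $\nu+j$ and exponent $\alpha^jw$. This completes the proof of (i).

**The case $\gamma<1$.** Now $N=1$, $\hat p=p$, $d\ne0$, and all coefficients are constants. Let $\Gamma_p$ and $\Gamma_q$ be the groups generated by the exponents of $p$ and of $q$. They are also generated by the exponents of $e^p$ and $e^q$. We will prove that

$$\theta\Gamma_q\subset\Gamma_p\subset\Gamma_q .\tag{16}$$

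By (12), the part of $p$ with $a=0$ is $\log\Phi(x)$, and that of $h$ is $-b\log\Phi(x)$. So $S=(m\beta)^bU'(x)^{-b}$ up to higher powers of $\beta$, and

$$e^p=x^\gamma U'(x-S)=\Phi(x)-(m\beta)^b\,x^\gamma U''(x)U'(x)^{-b}+\text{terms with }a>b.\tag{17}$$

*The first inclusion.* By (17), $\Gamma_p$ contains the exponents of $\Phi$. If $\sigma$ had terms with exponents outside $\Gamma_p$, one of least degree would appear in (5) multiplied by $\gamma$, and nothing could cancel it. So $\sigma$ has its exponents in $\Gamma_p$.

In particular $d\in\Gamma_p$. Thus $h=\log(\sigma/s)$ and $q(S^\alpha)=p+h/b$ have their exponents in $\Gamma_p$. If $q$ had terms with $\theta w\notin\Gamma_p$, one of least degree would survive in $q(S^\alpha)$. Hence $\theta\Gamma_q\subset\Gamma_p$.

*The second inclusion.* The map $e^p\mapsto e^q$ in (7) is linear and does not involve $\beta$. We can therefore apply it separately to the two displayed parts of (17). They begin with multiples of $x^0$ and $x^d$, and so $d\in\Gamma_q$.

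We claim that $\Gamma_q$ contains the exponents of $\Phi$ and $\Psi$. If not, let $\omega$ be the least of these exponents outside $\Gamma_q$. Let $u$ and $v$ be its coefficients in $\Phi$ and $\Psi$. Since $\omega$ is not a sum of smaller exponents of $\Phi$ and $\Psi$, the coefficients below are found by linearizing in $u$ and $v$.

Up to factors independent of $x$, the two parts of (17) are
$$x^j(1+\dots+u_jx^\omega+\dots),\qquad j=0,d .$$
Put $e_j=1-\gamma+j$, so that $e_0=1-\gamma>0$ and $e_d=\gamma(b-1)>0$. Then
$$u_0=u,\qquad u_d=u\,(1-b-\omega/\gamma)=-u\,(e_d+\omega)/\gamma .$$

In the image of the $j$-th part under (7), the coefficient of $y^{j+\omega}$ is a positive multiple of
$$(e_j+\omega)v+\mu_ju_j,\qquad \mu_j=E[A^{e_j+\omega}]/E[A^{e_j}]>0 .$$
It must vanish, because $j+\omega\notin\Gamma_q$. We obtain
$$(e_0+\omega)v=-\mu_0u,\qquad \gamma v=\mu_du .$$
These equations force $u=v=0$, which proves the claim.

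If $e^p$ had terms with exponents outside $\Gamma_q$, one of least degree would now survive in (7), multiplied by $\tilde E[A^w]>0$. This proves (16).

Finally, suppose that the exponents of $h$ lie in a finitely generated group $\Gamma$. By (5) and (7), $\Gamma_q\subset\Gamma+\mathbb Zd+\sum_i\mathbb Z\omega_i$. So $\Gamma_q$ is a nonzero finitely generated group, and by (16) it is stable under multiplication by $\theta$. Then $\theta$ is an algebraic integer, contrary to Assumption 6(d). This proves (ii). ∎

## 3. The Deterministic Model

Without shocks, the restriction to small discount factors can be removed. For this we need global hypotheses.

**Assumption 10.** $Z$ is a single point. The functions $U$ and $f$ are real-analytic on $(0,\infty)$, with $U'>0>U''$, $f'>0>f''$ and $\lim_{k\to\infty}f'(k)\le1$.

**Lemma 11.** *Under Assumptions 1 and 10, the optimal policy exists and is analytic in $(x,\beta)\in(0,\infty)\times(0,1)$.*

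*Proof.* Equation (2) defines an analytic map $(x_t,c_t)\mapsto(x_{t+1},c_{t+1})$ near its steady state, which is given by $\beta f'(k^*)=1$, $x^*=f(k^*)$ and $c^*=x^*-k^*>0$. The derivative there is
$$\begin{pmatrix}1/\beta&-1/\beta\\-\zeta&1+\zeta\end{pmatrix},\qquad \zeta=\frac{\beta f''(k^*)U'(c^*)}{U''(c^*)}>0 .$$
One eigenvalue $\mu$ lies in $(0,1)$ and the other exceeds $1$. By the analytic stable manifold theorem, the local stable manifold is a graph $c=C(x)$, analytic in $(x,\beta)$, with slope $1-\beta\mu\in(0,1)$ at $x^*$.

Let $J$ be the set of stocks from which some plan satisfying (2) converges to the steady state. Such a plan is optimal by Lemma 3, and it eventually lies on the local stable manifold. We go backward along it, applying the implicit function theorem to
$$U'(x-k)=\beta f'(k)\,U'(C(f(k))).$$
The left side has positive derivative in $k$ and the right side has negative derivative. We obtain an analytic function $S$ near $(x,\beta)$, with $0<S_x<1$, and it is optimal by Lemma 3. In particular $J$ is open. It remains to show that $J=(0,\infty)$.

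On the component of $J$ that contains $x^*$, the map $x\mapsto f(S(x))$ is increasing and all its orbits converge to $x^*$. So it moves every point toward $x^*$. Suppose that this component has an endpoint $\xi\in(0,\infty)$, and let $k$ be the limit of $S$ there.

If $f(k)\ne\xi$, then $f(k)$ lies in the component. Passing to the limit in the Euler equation gives $\xi\in J$, which is impossible because $J$ is open.

If $f(k)=\xi$, the limiting consumption $f(k)-k$ is positive. For $\xi>x^*$ this holds because $C$ increases, and for $\xi<x^*$ because $f(k)\ge kf'(k)>k$. The Euler equation then gives $\beta f'(k)=1$, so $\xi=x^*$, again a contradiction. ∎

**Theorem 12.** *Let Assumptions 1 and 10 hold. If $\gamma<1$, suppose also that $\theta$ is not an algebraic integer, as is the case when $\alpha$ and $\gamma$ are rational. Then exactly one of the following holds.*

*(a) $U(c)=\log c+\mathrm{const}$ and $f(k)=Ak^\alpha$. The optimal policy is $S(x)=\alpha\beta x$ for every $\beta\in(0,1)$.*

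*(b) For all $\beta\in(0,1)$ outside a countable set, the optimal policy satisfies no algebraic differential equation on any interval.*

*Proof.* Suppose that (b) fails. Then one nonzero integer polynomial $P$ satisfies $P(S,S_x,S_{xx},\dots)=0$ on some interval, for each of uncountably many $\beta$. By Lemma 11, this identity holds for all $x>0$ and all $\beta\in(0,1)$.

Assumption 6 holds, so the model is logarithmic by Theorem 8. By analyticity, $U'(c)=1/c$ and $f(k)=Ak^\alpha$ on all of $(0,\infty)$. In this case $S(x)=\alpha\beta x$ is optimal by Lemma 3, and (b) does fail. ∎

The next two examples show that neither the countable set nor the Inada conditions on $f$ can be dropped.

**Example 13 (An exceptional discount factor).** Let $U=\log$ and
$$f(k)=2v^{2/3}+v^{4/3},\qquad v=\frac k{1+k}.$$
Then $f'(k)=\frac43(v^{-1/3}+v^{1/3})(1-v)^2$, and Theorem 12(b) applies.

For $\beta=\frac34$, consider $S(x)=\sqrt{1+x}-1$. It gives $c_t=k_t(1+k_t)$ and $k_{t+1}=v_t^{2/3}$. Therefore
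$$\frac{\beta f'(k_t)}{c_{t+1}}=\frac{(1-v_t)^2}{v_t}=\frac1{c_t}.$$
Each trajectory stays in a compact subset of $(0,\infty)$, so this algebraic policy is optimal by Lemma 3.

**Example 14 (Benhabib and Rustichini [1]).** Let $U'(c)=c^{-\gamma}$ with $\gamma\ne1$, and let
$$f(k)=(ak^{1-\gamma}+1-a)^{1/(1-\gamma)},\qquad 0<a<1 .$$
The optimal policy is $S(x)=(a\beta)^{1/\gamma}x$ for every $\beta$. Here $f(0+)>0$ if $\gamma<1$, and $f'(0+)<\infty$ if $\gamma>1$.

## 4. Dynamic Games

We now let $N\ge2$ players share the stock. Let Assumptions 1 and 10 hold, and take as state space an interval $(0,\bar x]$ with $f(\bar x)\le\bar x$. The players choose consumptions $c^j_t>0$ that leave a positive remainder, and
$$x_{t+1}=f(x_t-c^1_t-\dots-c^N_t).$$
Player $j$ has discount factor $\beta$ and utility $U(Nc^j_t)$. The factor $N$ is only a normalization.

As in [8], we consider the limit of the symmetric Markov equilibria of the finite-horizon games. In the last period the stock is shared equally, so we set $S_0=0$ and $V_0=U$.

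If $V_n$ is smooth with $V_n'>0>V_n''$, the preceding stage has exactly one symmetric interior equilibrium. Its saving $k=S_{n+1}(x)$ is the solution of

$$NU'(x-k)=\beta f'(k)V_n'(f(k)).\tag{18}$$

The payoff is $V_{n+1}=U(x-S_{n+1})+\beta V_n(f(S_{n+1}))$. Differentiating and using (18), we find

$$V_{n+1}'=U'(x-S_{n+1})\big(1+(N-1)S_{n+1}'\big).\tag{19}$$

**Theorem 15.** *Let Assumptions 1 and 10 hold, with $\gamma\ge1$. There is $\beta_1>0$ such that, for $0<\beta<\beta_1$, all the $S_n$ are well defined and converge on $(0,\bar x]$ to a function $S$. Exactly one of the following holds.*

*(a) $U(c)=\log c+\mathrm{const}$ and $f(k)=Ak^\alpha$. Then $S(x)=\alpha\beta x/(N-(N-1)\alpha\beta)$, the solution of Levhari and Mirman.*

*(b) For all but countably many $\beta\in(0,\beta_1)$, the function $S$ is not DA on $I_\beta$.*

*Proof.* Take $R$ from Section 2.4, and let $\Sigma$ be the half-strip
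$$\operatorname{Re}\log x<\log r,\qquad |\operatorname{Im}\log x|<R .$$
Write the right side of (8) as $\mathcal F(h,h')$, where $q$ is computed from a second function $h'$. Let $h$ and $h'$ be holomorphic on $\Sigma$ and bounded by $1$.

Since $d\ge0$, we have $s=O(\beta^b)$ on $\Sigma$. By (9), for small $\beta$ the logarithm of the next stock lies in $\Sigma$, at distance greater than $1$ from the boundary. Choosing first $r$ and then $\beta_1$ small, we can therefore make $\|\mathcal F\|$ as small as we wish. By Cauchy's estimate, on the ball of radius $\frac12$ it then has Lipschitz constant at most $\frac14$ in each argument.

Write $S_n=xse^{h_n}$ for $n\ge1$. Equations (18)–(19) become $h_{n+1}=\mathcal F(h_{n+1},h_n)$. The function $h_1$ solves the same equation with $q$ computed from $\sigma=0$. Each of these equations has a unique solution in the ball, and
$$\|h_{n+2}-h_{n+1}\|\le\tfrac13\|h_{n+1}-h_n\| .$$
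So $h_n$ converges on $\Sigma$ to a fixed point of $\mathcal F$. By the uniqueness proved in Section 2.4, its restriction to $|\tau|<R$ is the function of Lemma 4.

These functions describe the equilibria provided that $V_n'>0>V_n''$, which we check by induction. On $(0,r/e]$ we have $V_{n+1}'=x^{-\gamma}e^{\hat p_{n+1}}$. Cauchy's estimate gives $|\partial\hat p_{n+1}|<\gamma$ there, uniformly in $n$, when $r$ and $\beta_1$ are small.

For $x\in[r/e,\bar x]$ and small $k$, equation (18) reads
$$\log k=b\big(\log(m\beta)+q_n(k^\alpha)-\log U'(x-k)\big).$$
Here $q_n$ and its first two derivatives with respect to $\log k$ are small, uniformly in $n$. Hence $S_{n+1}=O(\beta^b)$ in $C^2[r/e,\bar x]$, uniformly in $n$. By (19), $V_{n+1}'=U'+O(\beta^b)$ in $C^1[r/e,\bar x]$, which completes the induction. Since $q_n$ converges, $S_n$ converges on this interval as well.

If $U=\log$ and $f(k)=Ak^\alpha$, then (18)–(19) show that every $S_n$ is linear. The limiting slope is the number $\sigma_0$ of Section 2.6, which gives (a).

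Otherwise the model is not logarithmic, and Assumption 6(a) or (b) holds. The proof that (i) implies (ii) in Theorem 8 then uses only Lemmas 4, 5 and 7(i), all of which hold for every $N$. This gives (b). ∎

**Remark 16.** Theorem 15 concerns the limit of the finite-horizon equilibria. It makes no assertion about other Markov equilibria that the infinite-horizon game may have.
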